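\documentclass[10pt,a4paper]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm,mathrsfs}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\BN}{\mathbf N}
\newcommand{\sU}{\mathscr U}
\newcommand{\sD}{\mathscr D}
\newcommand{\sC}{\mathscr C}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{\bf A Sharp Continuity Criterion and the Discontinuity Set of the Value Function in Deterministic Impulse Control with Terminal State Constraint}
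\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} We study deterministic impulse control with Lipschitz dynamics, continuous non-negative costs, a coercive impulse cost with a positive fixed part, and a closed terminal target. The value function, with values in $[0,\infty]$, is shown to be continuous if and only if an explicit inequality holds on the boundary of the target. This sharpens the sufficient condition of Zhou, Feng and Yong and removes their convexity, controllability and subadditivity assumptions. If the target has interior cones, then even without that inequality the value function is continuous almost everywhere. Its discontinuities at time $t$ form a countably $(n-1)$-rectifiable set when $L(T-t)<\theta$, where $L$ is the Lipschitz constant of the dynamics and $\theta$ is the half-aperture of the cones. For $n\ge4$ this threshold is sharp. Finally, the associated quasi-variational inequality has at most one continuous viscosity solution bounded below, but it can have infinitely many locally Lipschitz ones. This answers two questions of the same authors.

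\medskip
\noindent{\bf Keywords:} Impulse control, terminal state constraint, discontinuity set, rectifiability, quasi-variational inequality, viscosity solution.

\medskip
\noindent{\bf AMS Mathematics Subject Classification.} 49N25, 49N60, 49L25, 28A78.

\section{Introduction}

The dynamic programming approach to impulse control goes back to Bensoussan and Lions \cite{BL}. It describes the value function by a Hamilton--Jacobi--Bellman quasi-variational inequality (HJB QVI, for short). When the terminal state is free, standard assumptions make the value function continuous, and it is then the only viscosity solution of the QVI in a suitable class (\cite{Barles,TY}). A terminal constraint changes the picture. An arbitrarily small change of the initial state may make an extra impulse necessary, and the fixed cost of that impulse can appear as a jump of the value function.

This problem was studied by Zhou, Feng and Yong \cite{ZFY}. They take the impulses from a closed convex cone $K$, and the target is the closure of a convex domain $D$ with $D-K=\R^n$. The costs are H\"older continuous in the state and of polynomial growth, and the impulse cost $\ell$ is strictly subadditive and non-increasing in time. Their main theorem says that the value function is locally H\"older continuous if the terminal cost $h$ satisfies
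\begin{equation}\label{ZFY}
\inf_{\xi\in K,\ x+\xi\in D}\big[h(x+\xi)+\ell(T,x,\xi)\big]<h(x),\qquad\forall x\in\R^n\setminus D.
\end{equation}
We know of no later improvement of this theorem. It gives no information when \eqref{ZFY} fails, as it does in the basic case $h=0$. The behavior of the value function near the boundary of its domain is left open in \cite{ZFY}. That paper also asks whether the QVI has only one locally Lipschitz (or H\"older) viscosity solution, and whether an additional condition is needed to single out the value function.

We improve the theorem of \cite{ZFY} in two ways. First, we give a condition that is necessary and sufficient for continuity, for arbitrary closed targets and closed sets of impulses (Theorem \ref{T1}). In the setting of \cite{ZFY} it amounts to a non-strict form of \eqref{ZFY}, imposed on $\partial D$ only. It forces the value function to blow up at the boundary of its domain and, for H\"older costs, to be locally H\"older inside.

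Second, we describe what remains true with no such condition. If the target has interior cones, as the closure of any convex domain does, the discontinuities at each time form a null set (Theorem \ref{T2}). This set is countably $(n-1)$-rectifiable if the dynamics is $C^1$ in the state, or if $K$ is a convex cone with interior, or if $L(T-t)$ is smaller than the half-aperture of the cones. For a $C^1$ target the last condition reads $L(T-t)<\pi/2$. Beyond this threshold, for every aperture and every $n\ge4$, the discontinuity set can have Hausdorff dimension larger than $n-1$ (Theorem \ref{T3}).

Transporting an interior ball or cone along trajectories is a known way to study reachable sets and moving fronts; see \cite{Lorenz,CaCa,BCLM}, and \cite{BCRV} for the measure of the boundary of a set swept out by a flow. Rectifiability of singular sets is known for minimum time and exit time problems (\cite{CNN,CMN}). These works do not treat the jumps caused by a fixed impulse cost.

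We also answer the two questions on the QVI. For unconstrained problems, uniqueness has been proved among solutions that are bounded below and have linear growth (\cite{ElAsri}). Comparison has been proved for globally H\"older functions of sublinear growth, with a modified notion of super-solution (\cite{ZFY2}). We show that a one-sided condition, weaker than boundedness from below, is enough (Theorem \ref{T4}). Without such a condition uniqueness fails among locally Lipschitz functions, even under all the assumptions of \cite{ZFY} (Example \ref{nonunique}).

Section 2 contains the formulation and the basic estimates. The continuity criterion, the size of the discontinuity set and the sharpness of the threshold are treated in Section 3. Section 4 deals with the QVI, and Section 5 lists what remains open.

\section{Preliminary Results}

Norms are Euclidean, $\angle(v,v')\in[0,\pi]$ is the angle between non-zero vectors, $B_r(x)$ is an open ball, $A^\circ$ is the interior of $A$, and $\dim$ is Hausdorff dimension. The constant $C$ may change from line to line.

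\subsection{Formulation of the problem}

Fix $T>0$. Our standing hypotheses are as follows.

\medskip
{\bf(A1)} The set of impulses $K\subseteq\R^n$ and the target $S\subseteq\R^n$ are non-empty and closed.

\medskip
{\bf(A2)} The map $f:[0,T]\times\R^n\to\R^n$ is continuous, and $|f(t,x)-f(t,x')|\le L|x-x'|$ for all $t,x,x'$.

\medskip
{\bf(A3)} The functions $g:[0,T]\times\R^n\to[0,\infty)$, $h:\R^n\to[0,\infty)$ and $\ell:[0,T]\times\R^n\times K\to(0,\infty)$ are continuous, and $\ell(t,x,\xi)\ge\ell_0+\alpha|\xi|^\beta$ for some $\ell_0,\alpha>0$ and $\beta\in(0,1]$.

\medskip
For $t,s\in[0,T]$, let $\Phi_{t,s}(x)$ be the value at $s$ of the solution of $\dot X=f(s,X)$, $X(t)=x$. An {\it impulse control} is a finite list $u=(\tau_k,\xi_k)_{k=1}^N$ with $0\le\tau_1\le\dots\le\tau_N\le T$ and $\xi_k\in K$. The empty list is the {\it trivial control} $u_0$. For an initial pair $(t,x)\in[0,T]\times\R^n$, the $k$-th impulse is made at time $s_k=\max\{\tau_k,t\}$. This convention lets one control serve for all initial times. With $s_0=t$, $s_{N+1}=T$ and $x_0=x$, put
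$$y_k=\Phi_{s_{k-1},s_k}(x_{k-1}),\qquad x_k=y_k+\xi_k,\qquad1\le k\le N.$$
The state is $X(s)=\Phi_{s_k,s}(x_k)$ on $[s_k,s_{k+1})$, and the terminal state is $X_T(t,x;u)=\Phi_{s_N,T}(x_N)$. The cost is
$$J(t,x;u)=J_0(t,x;u)+h\big(X_T(t,x;u)\big),\qquad J_0(t,x;u)=\int_t^Tg(s,X(s))\,ds+\sum_{k=1}^N\ell(s_k,y_k,\xi_k).$$
We call $u$ {\it admissible} at $(t,x)$ if $X_T(t,x;u)\in S$.

\medskip
{\bf Problem (C).} Given $(t,x)$, minimize $J(t,x;u)$ over the controls admissible at $(t,x)$.

\medskip
The infimum is the {\it value function} $V(t,x)\in[0,\infty]$, and its domain is $\sD(V)=\{V<\infty\}$. We write $V_1(t,x)$ for the infimum over admissible controls with $N\ge1$. For $S=\bar D$ this is the problem of \cite{ZFY}, whose hypotheses (H1)--(H4) imply (A1)--(A3), as well as (A4) and (A5) below.

Let $h^S=V(T,\cdot)$. Thus $h^S=\min\{h,V_1(T,\cdot)\}$ on $S$ and $h^S=V_1(T,\cdot)$ off $S$. If $K+K\subseteq K$ and $\ell(T,x,\xi+\xi')\le\ell(T,x,\xi)+\ell(T,x+\xi,\xi')$, as in \cite{ZFY}, then impulses at time $T$ can be merged, so that
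\begin{equation}\label{one}
V_1(T,x)=\inf_{\xi\in K,\ x+\xi\in S}\big[h(x+\xi)+\ell(T,x,\xi)\big].
\end{equation}

\subsection{Trajectories and optimal controls}

By Gronwall's inequality, with $C$ depending only on $f$ and $T$,
\begin{equation}\label{bound}
|X(s)|,\ |x_k|,\ |y_k|,\ |X_T(t,x;u)|\le C\Big(1+|x|+\sum_{i=1}^N|\xi_i|\Big).
\end{equation}
We also need to control how fast directions turn.

\begin{lemma}\label{angle}
Let {\rm(A2)} hold. Let $\Psi=\Phi_{s,s'}$ and $\sigma=|s-s'|$, or let $\Psi=X_T(t,\cdot\,;u)$ and $\sigma=T-t$. Then $\Psi$ is a bijection of $\R^n$, both $\Psi$ and $\Psi^{-1}$ are $e^{L\sigma}$-Lipschitz, and
$$\angle\big(\Psi(x')-\Psi(x),\,x'-x\big)\le L\sigma,\qquad x\ne x'.$$
\end{lemma}

\begin{proof}
The difference $\Delta$ of two distinct solutions of $\dot X=f(s,X)$ never vanishes, and $|\dot\Delta|\le L|\Delta|$. So the derivatives of $\log|\Delta|$ and of $\Delta/|\Delta|$ have norm at most $L$. This proves the first case. In the second, $\Psi$ is a composition of translations and of flow maps of total duration $T-t$.
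\end{proof}

For $M\ge0$, let $\sU_M$ be the set of controls with $N\ell_0+\alpha\sum_k|\xi_k|^\beta\le M$. It contains every control whose cost at some initial pair is at most $M$.

\begin{proposition}\label{basic}
Let {\rm(A1)--(A3)} hold.

{\rm(i)} $V$ and $V_1$ are lower semicontinuous, and the infima defining them are attained when finite.

{\rm(ii)} If $X_T(t,x;u)\in S^\circ$, then $\limsup_{(t',x')\to(t,x)}V(t',x')\le J(t,x;u)$.

{\rm(iii)} With the infimum taken over all controls,
\begin{equation}\label{free}
V(t,x)=\inf_u\big[J_0(t,x;u)+h^S\big(X_T(t,x;u)\big)\big].
\end{equation}
\end{proposition}

\begin{proof}
For fixed $N$, both $X_T$ and $J$ are continuous in $(t,x,u)$. This gives (ii). Let $(t^j,x^j)\to(t,x)$, and let $u^j$ be admissible at $(t^j,x^j)$ with cost at most $M$. Since $u^j\in\sU_M$, a subsequence has a constant number of impulses and converges to a control with that number of impulses. The limit is admissible at $(t,x)$ because $S$ is closed, and the costs converge. This gives (i). In \eqref{free}, ``$\le$'' follows by appending impulses at time $T$ to $u$, and ``$\ge$'' follows from $h^S\le h$ on $S$.
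\end{proof}

Formula \eqref{free} identifies $V$ with the value function of the unconstrained problem proposed in \cite[Section 5]{ZFY}, where this equality was left undecided.

\section{Properties of the Value Function}

Continuity of $V$ always means continuity as a map into $[0,\infty]$. Let $\Sigma$ be the set of points of $[0,T]\times\R^n$ at which $V$ is discontinuous, and let $\Sigma_t=\{x:(t,x)\in\Sigma\}$.

\subsection{A criterion for continuity}

We begin with an example in which \eqref{ZFY} is not necessary.

\begin{example}\label{ex1}
Let $n=1$, $K=\R$, $S=[-1,1]$, $f=1$, $g=0$, $\ell=1+|\xi|$ and $h(x)=c|x|$ with $c\ge1$. Put $y=x+T-t$. Then $V=\min\{c|y|,1+|y|\}$ for $|y|\le1$, and $V=1+|y|$ otherwise. So $V$ is continuous exactly when $c\ge2$, whereas \eqref{ZFY} requires $c>2$.
\end{example}

The exact condition is
\begin{equation}\label{B}
V_1(T,z)\le h(z),\qquad\forall z\in\partial S.
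\end{equation}
It involves only $K$, $S$, $h$ and $\ell(T,\cdot,\cdot)$; see \eqref{one}. For the H\"older estimate we add a local hypothesis.

\medskip
{\bf(A4)} There is $\delta\in(0,1]$ such that, uniformly on bounded sets of their arguments, $g$ and $h$ are $\delta$-H\"older in $x$ and $\ell$ is $\delta$-H\"older in $(t,x)$.

\begin{theorem}\label{T1}
Let {\rm(A1)--(A3)} hold.

{\rm(i)} $V$ is continuous on $[0,T]\times\R^n$ if and only if \eqref{B} holds. In that case $\sD(V)$ is relatively open, and $V$ tends to $\infty$ at each point of its relative boundary.

{\rm(ii)} If \eqref{B} fails at $z\in\partial S$, there is $r\in(0,T)$ such that, for all $t\in(T-r,T]$, the function $V(t,\cdot)$ is discontinuous at every point of $\Phi_{T,t}(\partial S\cap B_r(z))$.

{\rm(iii)} If \eqref{B} and {\rm(A4)} hold, then for each compact $Q\subset\sD(V)$ there is $C_Q$ with
$$|V(t,x)-V(t',x')|\le C_Q\big(|t-t'|+|x-x'|\big)^\delta,\qquad(t,x),(t',x')\in Q.$$
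\end{theorem}

\begin{proof}
Assume \eqref{B}, and let $(t,x)\in\sD(V)$. As in \cite{ZFY}, we look for an optimal control that ends in $S^\circ$. The numbers of impulses of optimal controls are bounded, so we may take one for which this number is largest. If it ended at $z\in\partial S$, we could append a minimizer for $V_1(T,z)$. By \eqref{B}, the result would be an optimal control with more impulses. So the chosen control ends in $S^\circ$, and $V$ is continuous at $(t,x)$ by Proposition \ref{basic}. At points where $V=\infty$, lower semicontinuity is the same as continuity. The assertions on $\sD(V)$ follow from continuity.

Now let $z\in\partial S$ and $h(z)<q<q'<V_1(T,z)$. In a neighborhood of $(T,z)$ we have $J(\cdot,\cdot\,;u_0)<q$ and $V_1>q'$. For small $r$, this neighborhood contains $(t,\Phi_{T,t}(y))$ whenever $t>T-r$ and $y\in B_r(z)$. At such a point $V<q$ if $y\in S$, and $V=V_1>q'$ if $y\notin S$. This proves (ii) and completes (i).

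For (iii) we first prove the following statement for every real $M$.
\begin{quote}
$(P_M)$\quad For each $R$ there are $C,r>0$ such that $h^S(y')\le h(y)+C|y'-y|^\delta$ whenever $y\in S$, $|y|\le R$, $h(y)\le M$ and $|y'-y|\le r$.
\end{quote}
It is vacuous for $M<0$. We deduce $(P_M)$ from $(P_{M-\ell_0/2})$. Put $d=|y'-y|$. If $y'\in S$, then $h^S(y')\le h(y')\le h(y)+Cd^\delta$. Otherwise the segment $[y,y']$ contains a point $z\in\partial S$, and $h(z)\le h(y)+Cd^\delta\le M+\ell_0/2$ if $r$ is small. Let $v$ be a minimizer for $V_1(T,z)$, and let $\zeta$ be the sum of its impulses. By \eqref{B}, $v\in\sU_{M+\ell_0/2}$, so $|\zeta|$ is bounded in terms of $M$. Moreover $z+\zeta\in S$ and $h(z+\zeta)\le h(z)-\ell_0\le M-\ell_0/2$. For small $r$ we may apply $(P_{M-\ell_0/2})$, with a larger $R$, to $z+\zeta$ and $y'+\zeta$. This gives
$$h^S(y')\le J_0(T,y';v)+h^S(y'+\zeta)\le J_0(T,z;v)+h(z+\zeta)+Cd^\delta\le h(z)+Cd^\delta\le h(y)+Cd^\delta,$$
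which is $(P_M)$.

Let $M=\max_QV$, which is finite by (i). Take $(t,x),(t',x')\in Q$ with $d=|t-t'|+|x-x'|\le1$, and let $u\in\sU_M$ be optimal at $(t,x)$. Run $u$ from both initial pairs. The impulse times differ by at most $d$. The states are bounded by \eqref{bound}, and $\Phi$ is locally Lipschitz in its three variables. By induction on $k\le M/\ell_0$, the points $y_k,x_k$ of the two trajectories differ by at most $Cd$, and so do their terminal states $y\in S$ and $y'$. The two states also differ by at most $Cd$ outside a set of times of measure at most $Cd$. Hence \eqref{free}, (A4) and $(P_M)$ give
$$V(t',x')\le J_0(t',x';u)+h^S(y')\le J_0(t,x;u)+h(y)+Cd^\delta=V(t,x)+Cd^\delta$$
for $d\le d_0$, where $C$ and $d_0>0$ do not depend on the two points of $Q$. Symmetry, and the bound $0\le V\le M$ for $d>d_0$, finish the proof.
\end{proof}

The exponent $\delta$ is optimal in both variables. Indeed, take $h(x)=|x|^\delta+3|x|$ in Example \ref{ex1}. Then \eqref{ZFY} holds and $V(t,x)=h(x+T-t)$ for small $|x+T-t|$. In particular, the Lipschitz dependence on $t$ stated in the arXiv version of \cite{ZFY} requires $\delta=1$. Since we impose no upper growth conditions on the costs, we make no claim about the growth of $C_Q$ with $Q$.

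\subsection{Size of the discontinuity set}

We now drop \eqref{B}. For a unit vector $e$, an angle $\theta\in(0,\pi/2)$ and $r>0$, let
$$\sC(e,\theta,r)=\{v\in\R^n:0<|v|<r,\ \angle(v,e)<\theta\}.$$

{\bf(A5)} For each $z\in\partial S$ there are $e,\theta,r$ with $z+\sC(e,\theta,r)\subseteq S$.

\medskip
Let $\theta(S)\in[0,\pi/2]$ be the supremum of the angles $\theta$ that can be used at all $z\in\partial S$, with $e$ and $r$ depending on $z$. If there is no such angle, put $\theta(S)=0$. The closure of a convex domain satisfies (A5), and $\theta(S)>0$ if it is also bounded or a cone. For the closure of a $C^1$ domain, $\theta(S)=\pi/2$. Under (A5), $S$ is the closure of $S^\circ$.

A set is {\it countably $(n-1)$-rectifiable} if it is covered by countably many Lipschitz images of $\R^{n-1}$. We use two classical facts (cf.\ \cite[Chapters 11 and 15]{Mattila}) and recall their proofs.

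\begin{lemma}\label{gmt}
Let $A\subseteq\R^n$.

{\rm(i)} If each $x\in A$ is the vertex of a cone $x+\sC(e,\theta,r)$ disjoint from $A$, then $A$ is countably $(n-1)$-rectifiable.

{\rm(ii)} Let $c\in(0,1)$. Suppose that for each $x\in A$ and all small $R>0$, the ball $B_R(x)$ contains a ball of radius $cR$ disjoint from $A$. Then $\dim A\le n-\e$, where $\e>0$ depends only on $n$ and $c$.
\end{lemma}

\begin{proof}
(i) After shrinking the cones, we may take $(e,\theta,r)$ from a countable set. Split $A$ into countably many pieces, each with a common $(e,\theta,r)$ and diameter less than $r$. Two points of a piece satisfy $|\langle x-x',e\rangle|\le|x-x'|\cos\theta$. So the piece lies in a Lipschitz graph over $e^\perp$.

(ii) After a countable splitting, we may assume that the hypothesis holds for all $R<R_0$, with $R_0$ independent of $x$. Fix an odd integer $k>3\sqrt n/c$, and divide a cube of side $s<R_0$ into $k^n$ equal cubes. If the central one contains a point $x\in A$, then $B_{s/3}(x)$ lies in the large cube, and the empty ball in it contains one of the small cubes. So in every case some small cube misses $A$. Iterating gives $\dim A\le\log(k^n-1)/\log k$.
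\end{proof}

\begin{theorem}\label{T2}
Let {\rm(A1)--(A3)} and {\rm(A5)} hold, and let $t\in[0,T]$.

{\rm(i)} $\Sigma_t$ has Lebesgue measure zero. If $\theta(S)>0$, then $\dim\Sigma_t\le n-\e$, where $\e>0$ depends only on $n$, $\theta(S)$ and $LT$.

{\rm(ii)} $\Sigma_t$ is countably $(n-1)$-rectifiable in each of the following cases:

\quad{\rm(a)} $L(T-t)<\theta(S)$;

\quad{\rm(b)} $f_x$ exists and is continuous;

\quad{\rm(c)} $K$ is a convex cone with non-empty interior.
\end{theorem}

\begin{proof}
For rational $q$, let $A_q$ be the set of $x$ such that $V(t,x)<q$, but no control satisfies both $J(t,x;u)<q$ and $X_T(t,x;u)\in S^\circ$. By Proposition \ref{basic}, $V$ is continuous at $(t,x)$ if $x$ lies in no $A_q$. So it suffices to prove the assertions for each $A_q$.

Let $x\in A_q$, let $u$ be optimal at $(t,x)$, and put $\Psi=X_T(t,\cdot\,;u)$. Then $z=\Psi(x)\in\partial S$. Take a cone $z+\sC(e,\theta,r)\subseteq S$. It is open, so it lies in $S^\circ$. Since $J(t,\cdot\,;u)<q$ near $x$, after decreasing $r$ we have
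\begin{equation}\label{hole}
A_q\cap\Psi^{-1}\big(z+\sC(e,\theta,r)\big)=\varnothing.
\end{equation}

(i) For $0<s<r/2$, the cone contains $B_{s\sin\theta}(z+se)$. By Lemma \ref{angle}, its preimage contains a ball of radius $e^{-LT}s\sin\theta$ whose center is within $e^{LT}s$ of $x$. Thus the hypothesis of Lemma \ref{gmt}(ii) holds at $x$ with $c=\frac12e^{-2LT}\sin\theta$. Taking $\theta$ rational, we see that $A_q$ is a countable union of sets of dimension less than $n$. If $\theta(S)>0$, the angle $\theta=\theta(S)/2$ serves for all $x$.

(ii) In case (a), choose $\theta>L(T-t)$ in \eqref{hole}. By Lemma \ref{angle}, $\Psi$ maps $x+\sC(e,\theta-L(T-t),e^{-LT}r)$ into $z+\sC(e,\theta,r)$. In case (b), $\Psi$ is a $C^1$ diffeomorphism, so the preimage in \eqref{hole} contains a cone with vertex $x$ and axis along $D\Psi(x)^{-1}e$. In both cases Lemma \ref{gmt}(i) applies.

Consider case (c). The points of $A_q$ at which $u_0$ is optimal lie in $\Phi_{T,t}(\partial S)$. This set is countably $(n-1)$-rectifiable, by (A5) and Lemma \ref{gmt}(i) applied to $\partial S$. For the other points, fix a unit vector $e_0$ and $\vartheta\in(0,\pi/4)$ such that $-v\in K^\circ$ whenever $\angle(v,e_0)<2\vartheta$. For rational $s\in[0,T]$, let $A_{q,s}$ consist of the $x\in A_q$ that have a non-trivial optimal control with $L|s_1-s|<\vartheta$. These sets cover the remaining points. Take $x\in A_{q,s}$, such a control, and a point $x'$ with
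$$\Phi_{t,s}(x')-\Phi_{t,s}(x)\in\sC(e_0,\vartheta,r).$$
By Lemma \ref{angle} for $\Phi_{s,s_1}$, the vector $v=\Phi_{t,s_1}(x')-\Phi_{t,s_1}(x)$ satisfies $\angle(v,e_0)<2\vartheta$. Hence $\xi_1-v\in K^\circ$. Start from $x'$ and replace $\xi_1$ by $\xi_1-v$. After the first impulse the two trajectories coincide. So the new one ends in $S$, and its cost is less than $q$ if $r$ is small. The terminal state is a homeomorphic function of the first impulse, and $S$ is the closure of $S^\circ$. Therefore a further small change of that impulse within $K^\circ$ moves the terminal state into $S^\circ$ and keeps the cost below $q$. Thus $x'\notin A_q$. Lemma \ref{gmt}(i) now applies to $\Phi_{t,s}(A_{q,s})$, and $\Phi_{s,t}$ is Lipschitz.
\end{proof}

Since $\Sigma$ is a Borel set, Fubini's theorem shows that it is null in $[0,T]\times\R^n$. Near the terminal time, the two theorems leave only two possibilities.

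\begin{corollary}
Let {\rm(A1)--(A3)} hold and $\theta(S)>0$. Then either $\Sigma=\varnothing$, or for all $t$ close to $T$ the set $\Sigma_t$ is countably $(n-1)$-rectifiable and has positive $(n-1)$-dimensional Hausdorff measure.
\end{corollary}

\begin{proof}
If $\Sigma\ne\varnothing$, take $z$ and $r$ from Theorem \ref{T1}(ii). The ball $B_r(z)$ contains a ball inside $S$ and a ball outside $S$, and every segment joining them meets $\partial S$. So some projection of $\partial S\cap B_r(z)$ contains an $(n-1)$-dimensional disc. Now use Lemma \ref{angle} and Theorem \ref{T2}(ii)(a).
\end{proof}

\subsection{Sharpness of the threshold}

We show that $\theta(S)$ in Theorem \ref{T2}(ii)(a) cannot be replaced by a larger number. The construction rests on a planar set of dimension greater than one that is almost straight at every scale, with directions in an interval only slightly longer than $\pi$. On $\CC\times(0,\infty)$ we use the hyperbolic-type metric of Bonk and Schramm \cite{BS},
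$$\rho\big((p,r),(p',r')\big)=\log\frac{\big(|p-p'|+\max\{r,r'\}\big)^2}{rr'}.$$
Its triangle inequality follows from that of $\CC$ and from $r_2\max\{r_1,r_3\}\le\max\{r_1,r_2\}\max\{r_2,r_3\}$.

\begin{lemma}\label{snow}
Let $\Theta>\pi/2$ and $\e>0$. There are a compact set $E\subset\CC$ with $0\in E$ and $\dim E>1$, and a function $\phi:\CC\times(0,\infty)\to[-\Theta,\Theta]$ that is $\e$-Lipschitz for $\rho$, such that
\begin{equation}\label{flat}
\big|\im\big(e^{-i\phi(p,|q-p|)}(q-p)\big)\big|\le\e|q-p|,\qquad p,q\in E,\ p\ne q.
\end{equation}
\end{lemma}

\begin{proof}
We take a von Koch type curve with a small angle $a>0$, and keep the points at which its direction stays in $[-\Theta,\Theta]$ at all scales. All constants in this proof, including those in $O(\cdot)$, are absolute.

{\it Step 1. The curve.} For $s\in[0,1)$ with binary digits $b_1,b_2,\dots$ (not eventually $1$), put
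$$j_0(s)=0,\qquad j_k(s)=\sum_{l=1}^k(-1)^{l+b_l}.$$
The digits of two adjacent dyadic intervals of length $2^{-k}$ consist of a common word followed by $01\cdots1$ and by $10\cdots0$. Since the signs $(-1)^l$ alternate,
\begin{equation}\label{adj}
|j_k(s)-j_k(s')|\le4\qquad\text{if }|s-s'|\le2^{-k}.
\end{equation}
Let $\lambda=1/(2\cos a)\le2/3$ and $\gamma_k(s)=(\cos a)^{-k}\int_0^se^{iaj_k(r)}dr$. The function $\gamma_{k+1}'-\gamma_k'$ has modulus $(\cos a)^{-k}\tan a$, and its mean over each dyadic interval of length $2^{-k}$ is zero. So $|\gamma_{k+1}-\gamma_k|\le\lambda^k\tan a$, and $\gamma_k$ converges to a bounded function $\gamma$ with $|\gamma-\gamma_k|\le Ca\lambda^k$. Together with \eqref{adj}, this shows that for $2^{-k-1}<|s-s'|\le2^{-k}$ and small $a$,
\begin{equation}\label{chord}
\gamma(s')-\gamma(s)=\frac{s'-s}{(\cos a)^k}\,e^{iaj_k(s)}\big(1+O(a)\big),\qquad\frac{\lambda^k}4\le|\gamma(s')-\gamma(s)|\le2\lambda^k.
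\end{equation}
In particular, $\gamma$ multiplies Hausdorff dimensions by $\log2/\log(2\cos a)$.

{\it Step 2. The set.} Let $m=\lfloor\Theta/a\rfloor$. For small $a$ we have $m\ge2$ and $ma>\pi/2$. Let
$$\Xi=\{s\in[0,1):|j_k(s)|<m\text{ for all }k\},\qquad E=\overline{\gamma(\Xi)}.$$
Then $0\in\Xi$, so $0\in E$. Put $c(j)=\cos\frac{\pi j}{2m}$, so that $c(j+1)+c(j-1)=2c(1)c(j)$ and $c(\pm m)=0$. Choose the digits at random so that $j_k$ is the Markov chain moving from $j$ to $j\pm1$ with probability $c(j\pm1)/(2c(1)c(j))$. This is Doob's transform of the simple random walk, and it stays in $(-m,m)$. The product of the transition probabilities telescopes, so each word of length $k$ has probability at most $(2c(1))^{-k}$. We obtain a non-atomic probability measure on $\Xi$ with this bound on dyadic intervals of length $2^{-k}$. By the mass distribution principle, $\dim\Xi\ge\log(2c(1))/\log2$. Since $\frac\pi{2m}<a$,
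$$\dim E\ge\frac{\log\big(2\cos\frac\pi{2m}\big)}{\log(2\cos a)}>1.$$

{\it Step 3. The direction.} Let $P_{s,k}=(\gamma(s),\lambda^k)$. We claim that
\begin{equation}\label{coarse}
|j_k(s)-j_{k'}(s')|\le C_1\big(1+\rho(P_{s,k},P_{s',k'})\big).
\end{equation}
Let $l$ be the largest integer in $[0,\min\{k,k'\}]$ with $|s-s'|\le2^{-l}$. By \eqref{adj}, the left side is at most $4+k+k'-2l$. Either $l=\min\{k,k'\}$, or $|\gamma(s)-\gamma(s')|\ge\lambda^l/4$ by \eqref{chord}. In both cases $\rho(P_{s,k},P_{s',k'})\ge(k+k'-2l)\log\frac32-\log16$. This proves \eqref{coarse}. Define
$$\phi(P)=\min\Big\{\Theta,\ \inf_{s\in\Xi,\ k\ge0}\big[aj_k(s)+C_1a\,\rho(P,P_{s,k})\big]\Big\}.$$
This function is $C_1a$-Lipschitz and takes values in $[-\Theta,\Theta]$. By \eqref{coarse}, $|\phi(P_{s,k})-aj_k(s)|\le C_1a$ for $s\in\Xi$. Let $p=\gamma(s)$ and $q=\gamma(s')$ with distinct $s,s'\in\Xi$, and take $k$ as in \eqref{chord}. Then $\rho((p,|q-p|),P_{s,k})\le\log4$, so $\phi(p,|q-p|)=aj_k(s)+O(a)$. For small $a$, \eqref{chord} gives \eqref{flat} on $\gamma(\Xi)$, and continuity extends it to $E$.
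\end{proof}

\begin{theorem}\label{T3}
Let $n\ge4$, $\theta\in(0,\pi/2]$ and $LT>\theta$. There are data satisfying {\rm(A1)--(A5)}, with these $L,T$ and with $\beta=\delta=1$, for which $\theta(S)=\theta$ and
$$\dim\Sigma_0>n-1.$$
Moreover, $S$ is a convex cone, $K$ is a linear subspace, $S^\circ-K=\R^n$, $g$ is bounded and Lipschitz, $h=0$ and $\ell=1+\alpha|\xi|$.
\end{theorem}

\begin{proof}
It suffices to treat $n=4$, since one can add coordinates that play no role. Fix $\eta\in(0,1)$ with $\theta+5\eta<LT$. Take $E$ and $\phi$ from Lemma \ref{snow}, with $\Theta=\frac\pi2+\eta$ and with $\e\in(0,\eta)$ small in terms of $\theta$ and $\eta$. Let $\psi$ be the point of $[\theta-\frac\pi2,\frac\pi2-\theta]$ nearest to $\phi$, and let $\omega=\psi-\phi$. Then $\omega$ is $\e$-Lipschitz for $\rho$, and $|\omega|\le\theta+\eta$. For $p,y\in\CC$, put
$$R_p(y)=e^{i\omega(p,|y|)}y,\qquad R_p(0)=0,\qquad\Lambda(y)=\im y-(\cot\theta+\eta)|\re y|,$$
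and let
$$\Gamma=\{\Lambda\ge0\},\qquad Z=\{z:|\im z|\le|\re z|\cot\theta\},\qquad\Omega=\{x\in\CC:R_p(x-p)\in\Gamma\text{ for some }p\in E\}.$$

{\it Step 1. Every $q\in E$ is a limit of points outside $\Omega$.} If $z\in Z$ and $r\ge0$ are not both zero, then $\Lambda(z-ir)<0$. By compactness and homogeneity, there is $c=c(\theta,\eta)\in(0,1)$ with
\begin{equation}\label{gap}
\dist(z-ir,\Gamma)\ge c\max\{|z|,r\},\qquad z\in Z,\ r\ge0.
\end{equation}
For $r>0$, let $x=q-ire^{-i\omega(q,r)}$. We show that $x\notin\Omega$. Let $p\in E$, $d=|q-p|$ and $b=\max\{r,d\}$. There is $z\in Z$ with $|z|=d$ and $R_p(q-p)=z+O(\e d)$: if $d>0$, use \eqref{flat} and take $z=\pm de^{i\psi(p,d)}$. Furthermore,
$$r\,\rho\big((q,r),(q,b)\big)=r\log\frac br\le b,\qquad d\,\rho\big((p,d),(q,b)\big)\le d\log\frac{4b}d\le2b,$$
the second estimate being needed only if $d>0$. Writing $x-p=(q-p)+(x-q)$, we obtain
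$$e^{i\omega(q,b)}(x-p)=z-ir+O(\e b).$$
Since $0\in\Gamma$, \eqref{gap} gives $cb/2\le|x-p|\le2b$ for small $\e$. Hence $\rho((p,|x-p|),(q,b))\le\log(18/c)$, and
$$R_p(x-p)=z-ir+O\big(\e b\log(18/c)\big).$$
The implied constants are absolute. By \eqref{gap}, $R_p(x-p)\notin\Gamma$ if $\e$ is small in terms of $c$.

{\it Step 2. The system.} The Lipschitz property of $\omega$ gives, for $0<|y'|\le|y|$,
$$|y|\,\big|\omega(p,|y|)-\omega(p',|y|)\big|\le2\e|p-p'|,\qquad|y'|\,\big|\omega(p,|y|)-\omega(p,|y'|)\big|\le\e|y-y'|.$$
So $p\mapsto\Lambda(R_p(x-p))$ has a Lipschitz constant $M$ independent of $x$. Define
$$F_1(y,p)=i\omega(p,|y|)y,\qquad F_1(0,p)=0,\qquad F_2(y,p)=-i\big(\eta|\re y|+M\dist(p,E)\big).$$
Both maps are uniformly Lipschitz in $p$. Their Lipschitz constants in $y$ are at most $\theta+2\eta$ and $\eta$.

The state will be $(x,w)\in\CC^2=\R^4$, and we substitute $p=\kappa w$, $y=x-\kappa w$. For small $\kappa>0$, the Lipschitz constants of $F_1$ and $F_2$ as functions of $(x,w)$ are at most $\theta+3\eta$ and $2\eta$. Since $\theta+5\eta<LT$, there are $0<t_0<t_1<T$ and continuous $\mu_1,\mu_2\ge0$, each of integral $1$ and supported in $[t_0,t_1]$ and $[t_1,T]$ respectively, with $(\theta+3\eta)\mu_1\le L$ and $2\eta\mu_2\le L$. Let
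$$f(t,x,w)=\big(\mu_1(t)F_1(y,p)+\mu_2(t)F_2(y,p),\,0\big),$$
$$K=\{0\}\times\CC,\qquad S=\{(x,w):\im y\ge|\re y|\cot\theta\}.$$
Then (A2) holds and $S^\circ-K=\R^4$. The map $(x,w)\mapsto y$ is a multiple of an orthogonal projection followed by an isometry. So $S$ is isometric to the product of $\R^2$ and a planar sector of half-aperture $\theta$, and $\theta(S)=\theta$.

Without impulses $p$ is constant, and the state is at rest on $[0,t_0]$. On $[t_0,t_1]$, $|y|$ is constant and $y$ is carried to $R_p(y)$. On $[t_1,T]$, $\re y$ is constant and $\im y$ decreases by $\eta|\re y|+M\dist(p,E)$. Hence
\begin{equation}\label{adm}
\Phi_{t_0,T}(x,w)\in S\quad\Longleftrightarrow\quad\Lambda\big(R_p(x-p)\big)\ge M\dist(p,E).
\end{equation}
If this holds and $p^*$ is a point of $E$ nearest to $p$, then $\Lambda(R_{p^*}(x-p^*))\ge0$ by the choice of $M$. Thus $x\in\Omega$.

{\it Step 3. The costs.} Let $H\subset\CC$ be a disc at distance at least $1$ from $E/\kappa$. Put
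$$g(t,x,w)=\frac2{t_0}\min\{1,\dist(w,E/\kappa)\},\qquad h=0,\qquad\ell=1+\alpha|\xi|,$$
where $\alpha>0$ satisfies $\alpha|w-w'|\le\frac12$ for all $w\in H$ and $w'\in E/\kappa$. Let $w\in H$. For $q\in E$, a single impulse at time $0$ from $(q,w)$ to $(q,q/\kappa)$ is admissible by \eqref{adm} and incurs no running cost. So $V(0,q,w)\le\frac32$.

Now let $x\notin\Omega$. A control of cost less than $2$ at $(0,x,w)$ has at most one impulse. Because of $g$, it must have one before $t_0$. This impulse does not change $x$, so the control is not admissible, by Step 2. Thus $V(0,x,w)\ge2$. By Step 1, $E\times H\subseteq\Sigma_0$. Finally, $\dim(E\times H)\ge\dim E+2>3$ by the product inequality for Hausdorff dimension (\cite[Chapter 8]{Mattila}).
\end{proof}

These data satisfy every hypothesis of the continuity theorem of \cite{ZFY} except \eqref{ZFY}. For $\theta=\pi/2$ the target is a half-space, so the fractal discontinuities do not come from any roughness of the target.

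\section{The HJB Quasi-Variational Inequality}

For a function $U$ on $[0,T]\times\R^n$, write
$$\mathcal AU=U_t+\langle U_x,f\rangle+g,\qquad\BN[U](t,x)=\inf_{\xi\in K}\big[U(t,x+\xi)+\ell(t,x,\xi)\big].$$
The QVI of Problem (C) is
\begin{equation}\label{QVI}
\min\{\mathcal AU,\ \BN[U]-U\}=0\quad\text{on }[0,T)\times\R^n,\qquad U(T,\cdot)=h^S.
\end{equation}
By \eqref{one}, it is the QVI of \cite{ZFY} under the hypotheses of that paper. We use the same notion of solution.

\begin{definition}
A continuous $U:[0,T]\times\R^n\to\R$ is a {\it viscosity sub-solution} of \eqref{QVI} if $U(T,\cdot)\le h^S$ and, for each $\varphi\in C^1$, we have $\min\{\mathcal A\varphi,\BN[U]-U\}\ge0$ at all local maximum points of $U-\varphi$ with $t<T$. For a {\it viscosity super-solution}, both inequalities are reversed and maxima are replaced by minima. A {\it viscosity solution} has both properties.
\end{definition}

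We compare $U$ with $V$ along single trajectories, which is why no upper growth bound is needed. The tool is a standard monotonicity property (cf.\ \cite[Chapter II]{BCD}).

\begin{lemma}\label{mono}
Let {\rm(A2)--(A3)} hold, let $U$ be continuous, $0\le t<t'\le T$, and $Y(s)=\Phi_{t,s}(x)$. Let $\mathcal O$ be an open set containing $\{(s,Y(s)):t<s<t'\}$. Suppose that, for all $\varphi\in C^1$, $\mathcal A\varphi\ge0$ at the local maximum points of $U-\varphi$ in $\mathcal O$. Then
$$m(s)=U(s,Y(s))+\int_t^sg(r,Y(r))\,dr$$
is non-decreasing on $[t,t']$. If instead $\mathcal A\varphi\le0$ at the local minimum points, then $m$ is non-increasing.
\end{lemma}

\begin{proof}
Suppose that the first assertion fails. Then there are $t<a_0<a_1<a_2<t'$ and $\sigma>0$ with
$m(a_1)-\frac\sigma{a_1-a_0}>m(a_2)-\frac\sigma{a_2-a_0}$. Put
$$\varphi(s,y)=\frac\sigma{s-a_0}-\int_t^sg(r,Y(r))\,dr+\frac{e^{-2Ls}}\e|y-Y(s)|^2.$$
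Choose $r_0>0$ so that the tube $\{a_0<s\le a_2,\ |y-Y(s)|\le r_0\}$ lies in $\mathcal O$. On this tube $U-\varphi$ has a maximum point $(s_\e,y_\e)$. Comparison with $(a_1,Y(a_1))$ shows that $|y_\e-Y(s_\e)|\to0$ as $\e\to0$, and that $s_\e<a_2$ for small $\e$. So the maximum is interior. By (A2), the last term of $\varphi$ contributes a non-positive amount to $\mathcal A\varphi$. Thus
$$0\le\mathcal A\varphi(s_\e,y_\e)\le-\frac\sigma{T^2}+g(s_\e,y_\e)-g(s_\e,Y(s_\e)),$$
which is false for small $\e$. The sign of $g$ was not used, so the second assertion follows on replacing $(U,g)$ by $(-U,-g)$.
\end{proof}

The condition that selects the value function is
\begin{equation}\label{G}
\liminf_{|x|\to\infty}\ \min_{0\le t\le T}\frac{U(t,x)}{|x|^\beta}\ge0.
\end{equation}
Every continuous function that is bounded below satisfies it.

\begin{theorem}\label{T4}
Let {\rm(A1)--(A3)} hold.

{\rm(i)} Every viscosity sub-solution $U$ of \eqref{QVI} satisfies $U\le V$.

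{\rm(ii)} Every viscosity super-solution $U$ with \eqref{G} satisfies $U\ge V$.

{\rm(iii)} A viscosity solution with \eqref{G} exists if and only if \eqref{B} holds and $h^S$ is finite everywhere. It is then unique and equal to $V$.
\end{theorem}

\begin{proof}
(i) The points at which $U-\varphi$ has a local maximum for some $\varphi\in C^1$ are dense, as one sees by taking steep paraboloids for $\varphi$. By continuity, $U(t,x)\le U(t,x+\xi)+\ell(t,x,\xi)$ for all $t\in[0,T]$, $x\in\R^n$ and $\xi\in K$. Let $u$ be admissible. Use this inequality at its impulses and Lemma \ref{mono} between them. We get $U(t,x)\le J_0(t,x;u)+h^S(X_T(t,x;u))\le J(t,x;u)$.

(ii) By \eqref{G}, for each $\e>0$ there is $C_\e$ with $U\ge-C_\e-\e|x|^\beta$. In view of (A3), the infimum in $\BN[U]$ can be restricted to a compact subset of $K$, locally uniformly in $(t,x)$. So it is attained, and $\BN[U]$ is continuous. The set $\mathcal O=\{t<T,\ U<\BN[U]\}$ is therefore relatively open, and the second assertion of Lemma \ref{mono} applies in it.

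Starting from $(t,x)$, follow the flow until the first time $s_1\in[t,T)$ at which the trajectory is outside $\mathcal O$. Make an impulse that attains $\BN[U]$ there, and repeat. If there is no such time, follow the flow up to $T$ and stop. The sum of $U$ and the accumulated cost does not increase, either along the flow or at an impulse. After $k$ impulses, \eqref{bound} and $\beta\le1$ give
$$U(t,x)\ge k\ell_0+\alpha\sum_{i=1}^k|\xi_i|^\beta-C_\e-\e C^\beta\Big(1+|x|^\beta+\sum_{i=1}^k|\xi_i|^\beta\Big).$$
Choosing $\e C^\beta\le\alpha$, we see that $k$ is bounded. So the procedure stops, and it yields a control $u$ with $U(t,x)\ge J_0(t,x;u)+h^S(X_T(t,x;u))$. Now use \eqref{free}.

(iii) A solution with \eqref{G} equals $V$, by (i) and (ii). Then $V$ is finite and continuous, and \eqref{B} follows from Theorem \ref{T1}. Conversely, if \eqref{B} holds and $h^S$ is finite, then $V\ge0$ is finite by \eqref{free} and continuous by Theorem \ref{T1}. Concatenation of controls gives $V\le\BN[V]$ and
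$$V(t,x)\le\int_t^sg(r,\Phi_{t,r}(x))\,dr+V(s,\Phi_{t,s}(x)),\qquad t\le s\le T.$$
If $t<T$ and $V(t,x)<\BN[V](t,x)$, an optimal control makes no impulse at time $t$, so equality holds for $s$ near $t$. Differentiating a test function along $\Phi_{t,s}(x)$ at $s=t$ gives the two viscosity inequalities.
\end{proof}

In particular, under the hypotheses of the continuity theorem of \cite{ZFY}, $V$ is the only viscosity solution that is bounded below. The next example, in which $\beta=1$, shows that \eqref{G} cannot be weakened to $U\ge-C(1+|x|^\beta)$.

\begin{example}\label{nonunique}
Let $n=1$, $T=1$, $K=\R$, $S=[-1,1]$, $f(t,x)=x$, $h(x)=3|x|$ and $\ell=1+|\xi|$. Take a smooth $\chi$ with $\chi=0$ on $(-\infty,2]$, $\chi=1$ on $[5,\infty)$ and $0\le\chi'\le\frac12$. For $t<1$, write $\sigma=1-t$ and put
$$G(t,x)=x-\frac1\sigma-tx\chi'(\sigma x),\qquad g=\max\{G,0\}.$$
Let $g(1,\cdot)=0$. Since $g=0$ where $\sigma x\le1$, it is continuous on $[0,1]\times\R$. Also $0\le g\le|x|$, and $G_x=1-t\chi'(\sigma x)-t\sigma x\chi''(\sigma x)$ is bounded. The choice $\xi=-x$ verifies \eqref{ZFY}. So all the hypotheses of \cite{ZFY} hold, with $\beta=\delta=1$. By Theorems \ref{T1} and \ref{T4}, $V$ is a locally Lipschitz viscosity solution. An immediate jump to $0$ shows that $V\le1+|x|$.

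For $c\in\R$ and $t<1$, let
$$W_c(t,x)=c-x-\log\sigma-\chi(\sigma x).$$
Then $\partial_tW_c+x\,\partial_xW_c=-G$, so $\mathcal AW_c=\max\{-G,0\}$. This vanishes where $\sigma x\ge2$, because there both $1/\sigma$ and $tx\chi'(\sigma x)$ are at most $x/2$. Next,
$$\BN[W_c]-W_c=\chi(\sigma x)+\min_{\xi\in\R}\big[1+|\xi|-\xi-\chi(\sigma(x+\xi))\big]=\chi(\sigma x),$$
which vanishes where $\sigma x\le2$. So $W_c$ is a classical solution of the first equation in \eqref{QVI}.

Put $U_c=\min\{V,W_c\}$ for $t<1$, and $U_c(1,\cdot)=h^S$. As $t\to1$, $W_c\to\infty$ locally uniformly in $x$. So $U_c=V$ near each point of $\{1\}\times\R$. Hence $U_c$ is locally Lipschitz on $[0,1]\times\R$, and $|U_c|\le1+|c|+|x|$.

We check that $U_c$ is a viscosity solution. For $t<1$ we have $\BN[U_c]=\min\{\BN[V],\BN[W_c]\}\ge U_c$. The function $m$ of Lemma \ref{mono} is non-decreasing for $V$ and for $W_c$, hence for $U_c$. So $U_c$ is a sub-solution. Let $U_c-\varphi$ have a local minimum at a point with $t<1$, and let $W\in\{V,W_c\}$ equal $U_c$ there. Then $W-\varphi$ has a local minimum at that point. So either $\mathcal A\varphi\le0$ there, or $\BN[U_c]\le\BN[W]\le W=U_c$ there. Thus $U_c$ is a super-solution.

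Finally, $U_c(0,x)=c-1-x$ for large $x$. So the $U_c$ are pairwise distinct locally Lipschitz viscosity solutions of \eqref{QVI}, and none of them is $V$.
\end{example}

\section{Concluding Remarks}

Under (A1)--(A3), continuity of the value function is decided by the boundary inequality \eqref{B}, whatever the dynamics and the running cost. When this inequality fails and the target has interior cones, the discontinuities still form a null set, and they are countably rectifiable as long as $L(T-t)<\theta(S)$. Of the two questions in \cite{ZFY}, the first, on uniqueness among locally Lipschitz solutions, has a negative answer, and \eqref{G} supplies the additional condition sought in the second. We have not decided whether $\Sigma_t$ is countably $(n-1)$-rectifiable in the borderline case $L(T-t)=\theta(S)$, nor whether Theorem \ref{T3} holds for $n=2,3$.

\end{document}
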